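# Adaptation to a Convex Family of Linear Oracles without Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear form of a signal observed in white Gaussian noise of known level $\sigma$. The prior information is that an unknown member of a given convex family of linear estimators, the *oracle*, has bias at most a known $\beta$ in a given seminorm. The estimators need not be shift-invariant and need not commute. For the convex hull of $m$ estimators, we show that the minimax risk exceeds the two-point lower bound by a factor of at most $C(1+\sigma\ell\sqrt{\ln 2m}/\beta)$. Here $\ell$ bounds the operator norms of the estimators, from the Euclidean norm to the seminorm. The factor is dimension-free and cannot be improved in general. The estimate is computed by a sequence of convex programs and comes with a confidence interval. We apply it to panels of signals sharing an unknown smoother, and to unknown filters on an arbitrary group, where an isoperimetric term in the risk is in general unavoidable.

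**Keywords:** adaptive estimation, linear functionals, modulus of continuity, convex optimization, calibration

## 1. Introduction

Our task is to recover a linear form of a deterministic finite-dimensional signal $x$ from the observation

$$y=Hx+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_n), \tag{1}$$

with $H$ and $\sigma>0$ known.

When $x$ ranges over a known convex set, the problem has a complete solution. Up to a constant, the minimax risk equals the lower bound given by the hardest pair of signals, and convex optimization produces an affine estimator attaining it (Ibragimov and Khasminskii, 1984; Donoho, 1994; Juditsky and Nemirovski, 2009). For a union of $N$ convex sets, the same bound is attained within a factor $O(\sqrt{\ln N})$ (Cai and Low, 2004; Juditsky and Nemirovski, 2020).

Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) asked what can be done when the set is unknown and one knows only that a good linear estimator exists. They gave a partial answer: adaptation is possible if this oracle is a time-invariant filter. Ostrovskii et al. (2018) and Ostrovskii (2024) sharpened the bounds for signals in or near a shift-invariant subspace. These arguments, like the selection rule of Goldenshluger and Lepski (2008), use the commutativity of convolutions. Aggregation of more general linear estimators has been studied under quadratic loss (Dalalyan and Salmon, 2012), but such bounds do not give the rate for an individual linear form. This leaves the following question.

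> *If the oracle is an unknown convex combination of arbitrary linear estimators, what accuracy is achievable, and by which procedure?*

The signals in question form a union of a continuum of convex sets. Passing to a finite net of oracles does not help in general, because the signals may be unbounded, and then a small change of the oracle can cause an arbitrarily large bias.

Our main result (Theorem 5 and Corollary 6) extends the two-point theory to these unions. The hardest pair of oracles determines the minimax risk, up to an explicit dimension-free factor. For a convex hull of $m$ estimators, this factor is $O(\sqrt{\ln 2m})$ whenever $\beta\ge\sigma\ell$. For smaller $\beta$ it grows like $1/\beta$, and this growth is necessary (Theorem 2). The procedure linearizes the model at a sequence of forecasts of $Hx$. The forecasts need not be accurate: they are chosen so that the linearization errors cancel on average. This step adapts defensive forecasting (Vovk et al., 2005) in its recent high-dimensional forms (Noarov et al., 2023; Farina and Perdomo, 2026).

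Section 4 gives explicit bounds in two non-commutative settings. Proofs are in the appendix.

## 2. Problem statement

All vectors are real unless stated otherwise. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms, and $e_i$ for the coordinate vectors. Absolute constants are denoted by $C$.

**Families of linear estimators.** Let $\mathcal D_m$ be the set of positive semidefinite $m\times m$ matrices of trace at most 1. We are given a matrix $B$ and a linear map $\Lambda\mapsto A_\Lambda$ defined on symmetric matrices. For $\Lambda\in\mathcal D_m$, we regard $A_\Lambda y$ as an estimator of $Bx$. Its bias is measured in a seminorm $\|v\|=\max_{\xi\in\Xi}\xi^Tv$, where $\Xi$ is convex, compact and symmetric.

Define symmetric matrices $M(\xi,v)$ by $\operatorname{tr}(\Lambda M(\xi,v))=\xi^TA_\Lambda v$. Fix $\ell>0$ such that

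$$\sum_{i=1}^n M(\xi,e_i)^2\preceq \ell^2I\qquad\text{for all }\xi\in\Xi. \tag{2}$$

The Cauchy–Schwarz inequality gives

$$\|M(\xi,v)\|_{\rm op}\le\ell\|v\|_2,\qquad \|A_\Lambda v\|\le\ell\|v\|_2\qquad(\xi\in\Xi,\ \Lambda\in\mathcal D_m). \tag{3}$$

The basic example is the *convex hull* of matrices $A_1,\dots,A_m$. Here $A_\Lambda=\sum_j\Lambda_{jj}A_j$ with $\operatorname{tr}\Lambda=1$, and (2) holds with

$$\ell=\max_j\max_{\|v\|_2\le1}\|A_jv\|.$$

Thus $\sigma\ell$ is the largest standard deviation of $\xi^TA_jy$ over $j$ and $\xi\in\Xi$. Off-diagonal entries of $\Lambda$ will be used in Section 4.2.

### 2.1. Signals with an oracle: definition

**Definition 1** *Let $\mathcal Z$ be a nonempty convex set of pairs $z=(x,\Lambda)$ with $\Lambda\in\mathcal D_m$. For $\beta\ge0$, put*

$$\mathcal Z_\beta=\{(x,\Lambda)\in\mathcal Z:\ \|Bx-A_\Lambda Hx\|\le\beta\}.$$

*If $(x,\Lambda)\in\mathcal Z_\beta$, we call $A_\Lambda$ an oracle for $x$.*

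The set $\mathcal Z$ holds any convex side information and may be unbounded. The set $\mathcal Z_\beta$ is in general not convex.

Our target is an affine function $g(z)$, assumed nonconstant on $\mathcal Z$. The minimax risk $\operatorname{Risk}(\beta)$ is the infimum of those $R$ for which some, possibly randomized, estimate satisfies $P\{|\widehat g-g(z)|>R\}\le1/8$ for all $z\in\mathcal Z_\beta$. We use the same notion of risk for other signal classes. The *modulus of continuity* is

$$\omega(\tau,\beta)=\tfrac12\sup\{g(z)-g(z'):\ z,z'\in\mathcal Z_\beta,\ \|H(x-x')\|_2\le2\tau\}.$$

We call the problem *homogeneous* if $g$ is a linear form of $x$ alone and $\mathcal Z$ is stable under $(x,\Lambda)\mapsto(tx,\Lambda)$ for $0\le t\le1$. The second condition holds, for instance, when there is no side information on $x$. In a homogeneous problem, rescaling the signals gives

$$\omega(t\tau,t\beta)\le t\,\omega(\tau,\beta),\qquad t\ge1. \tag{4}$$

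**Remark.** Up to absolute constants, Assumption 1 of Harchaoui et al. (2015) is an instance of Definition 1. The family is the convex hull of $O(T)$ convolutions with truncated harmonics, the seminorm is the uniform norm on a window, and $\ell\asymp\varrho/\sqrt T$.

### 2.2. Recovery under an unknown oracle: limits of performance

**Theorem 2**

*(i) In every problem, $\operatorname{Risk}(\beta)\ge\omega(\sigma,\beta)$.*

*(ii) For all integers $1\le s\le m$, there is a homogeneous problem whose family is the convex hull of $m$ matrices, with $\sigma\ell/\beta=\sqrt s$ and $0<\omega(\sigma,\beta)<\infty$, such that*

$$\operatorname{Risk}(\beta)\ge\frac18\,\frac{\sigma\ell}{\beta}\sqrt{\ln(1+m/s^2)}\ \omega(\sigma,\beta).$$

## 3. Adaptive recovery procedure

**Idea.** The only nonconvex term in Definition 1 is the product $A_\Lambda Hx$. Replacing $Hx$ by a fixed vector $u$ makes the model convex, at the cost of an error $A_\Lambda(Hx-u)$. The obvious choice $u=y$ forces us to tolerate the full noise $\sigma\|A_\Lambda\zeta\|$. For the uniform norm this exceeds $\sigma\ell$ by only a logarithmic factor, but for other norms the factor can be a power of the dimension.

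By convex duality, however, the error affects the estimate only through two linear forms $\xi^TA_\Lambda(Hx-u)$, with $\xi$ depending on $u$. We shall produce a sequence of vectors $u_k$ for which these forms are small on average, simultaneously for all $\Lambda$.

**Parameters.** Given $\alpha\in(0,1)$, set

$$\varsigma=\sqrt2\sigma,\quad \kappa_0^2=2\ln\frac{12}\alpha,\quad\kappa_1^2=2\ln\frac{12m}\alpha,\quad\delta=3\varsigma\kappa_0,\quad\epsilon=3\varsigma\ell\kappa_1,$$

$$\gamma=\kappa_1/\varsigma,\quad R_0=\varsigma(\sqrt n+\kappa_0),\quad K=\lceil\gamma^2R_0^2\rceil,\quad V=\operatorname{diag}(\kappa_0^2I_2,\ \kappa_1^2I_{2m}).$$

**The linearized problem.** For $u\in\mathbb R^n$, consider the convex function

$$F_u(z)=\frac{\|Hx-u\|_2}{\delta}+\frac{(\|Bx-A_\Lambda u\|-\beta)_+}{\epsilon},$$

and let $f(u)=\inf_{\mathcal Z}F_u$. The values of $g$ on $\{z\in\mathcal Z:F_u(z)\le f(u)+1\}$ form an interval. Let $c(u)$ be its midpoint and $w(u)$ the reciprocal of its length. If the interval is unbounded, put $c(u)=w(u)=0$.

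The function $F_u$ is the maximum of the affine functions

$$F_u^\pi(z)=\frac{\psi^T(Hx-u)}\delta+\frac{\xi^T(Bx-A_\Lambda u)-t\beta}\epsilon$$

over the convex compact set $\Pi=\{\pi=(\psi,\xi,t):\|\psi\|_2\le1,\ 0\le t\le1,\ \xi\in t\Xi\}$.

**Proposition 3** *For every $u$, the number $w(u)$ is finite, and there are $\pi^+,\pi^-\in\Pi$ such that*

$$f(u)\pm w(u)\,[g(z)-c(u)]\le\tfrac12+F_u^{\pi^\pm}(z)\qquad\text{for all }z\in\mathcal Z. \tag{5}$$

Fix a measurable choice of $\pi^\pm=(\psi^\pm,\xi^\pm,t^\pm)$, for example the one of least Euclidean norm. It defines a linear map $T_u$ from $\mathbb R^n$ to block-diagonal symmetric matrices:

$$T_uv=\frac1\varsigma\operatorname{diag}\Big(\kappa_0(\psi^+)^Tv,\ \kappa_0(\psi^-)^Tv,\ \frac{\kappa_1}\ell M(\xi^+,v),\ \frac{\kappa_1}\ell M(\xi^-,v)\Big).$$

**Algorithm A.** Draw independent standard Gaussian vectors $\eta_0,\dots,\eta_K$, and let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_K$. Put

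$$y_0=y+\sigma\eta_0,\qquad y_k=y-\sigma\eta_0+\varsigma\sqrt K(\eta_k-\bar\eta),\quad 1\le k\le K.$$

Start from $u_1=y_0$ and $Z_0=-V/2$. For $k=1,\dots,K$, compute

$$\Theta_k=\frac{\exp Z_{k-1}}{\operatorname{tr}\exp Z_{k-1}},\qquad Z_k=Z_{k-1}+\frac{T_{u_k}(y_k-u_k)-V/2}{K},$$

$$u_{k+1}=\operatorname{Proj}\Big(u_k+\frac{R_0}{\gamma\sqrt K}\,T_{u_k}^*\Theta_k\Big),$$

where $\operatorname{Proj}$ is the Euclidean projection onto the ball of radius $R_0$ centered at $y_0$. Output

$$\widehat g=\frac{\sum_kw(u_k)c(u_k)}{\sum_kw(u_k)},\qquad\widehat R=\frac{5K}{2\sum_kw(u_k)}.$$

If all the weights vanish, output $\widehat g=0$ and $\widehat R=\infty$.

**Remark.** For fixed $\alpha$, there are $K=O(n\ln 2m)$ rounds. Each round requires three convex programs over $\mathcal Z$ to find $f$, $c$ and $w$, and two bilinear saddle point problems on $\mathcal Z\times\Pi$ to find $\pi^\pm$. The modulus $\omega$, which is the value of a nonconvex problem, is never computed.

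The cancellation announced above takes the following form.

**Proposition 4** *For every signal $x$, with probability at least $1-\alpha$,*

$$\frac1K\sum_{k=1}^KT_{u_k}(Hx-u_k)\preceq3V.$$

### 3.1. Accuracy bounds

**Theorem 5** *Assume (1) and (2). For every $z\in\mathcal Z_\beta$, the output of Algorithm A satisfies, with probability at least $1-\alpha$,*

$$|\widehat g-g(z)|\le\widehat R\le10\,\omega\Big(36\sigma\sqrt{\ln(12/\alpha)},\ \ \beta+36\sigma\ell\sqrt{\ln(12m/\alpha)}\Big).$$

Take $\alpha=1/8$ and combine this with (4) and Theorem 2(i).

**Corollary 6** *In every homogeneous problem with $\beta>0$,*

$$\omega(\sigma,\beta)\le\operatorname{Risk}(\beta)\le C\Big(1+\frac{\sigma\ell\sqrt{\ln 2m}}\beta\Big)\,\omega(\sigma,\beta),$$

*and Algorithm A achieves the upper bound.*

By Theorem 2(ii), the factor is of the best possible order when $(\sigma\ell/\beta)^2$ is an integer between $1$ and $m^{1/4}$. Each pair in the definition of $\omega$ involves only two oracles. Up to the stated factor, adapting to the whole family is therefore no harder than adapting to its two least compatible members.

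**Remark.** Commutativity is one way of bounding the modulus. Suppose that $H=B=I$, that $g(z)=\xi^Tx$ with $\xi\in\Xi$, and that the oracles commute and are contractions for $\|\cdot\|$. If $A,A'$ are oracles for $x,x'$, then $\|(I-A)(I-A')(x-x')\|\le4\beta$. Expanding the product gives $\omega(\tau,\beta)\le2\beta+3\ell\tau$. In the next section we bound the modulus by counting dimensions instead.

## 4. Denoising with non-commuting oracles: discussion

### 4.1. A panel of signals with a common smoother

We observe an $N\times N'$ matrix $X$ in white noise of level $\sigma$. Its rows are signals on a common domain of $N'$ points, with no structure assumed. Let $\Phi_1,\dots,\Phi_m$ be arbitrary $N'\times N'$ smoothing matrices with at most $d$ degrees of freedom, meaning $\|\Phi_j\|_F^2\le d$. The target is $\operatorname{tr}(Q^TX)$ with $\|Q\|_{\rm op}\le1$. An example is the sum of one value from each signal, taken at distinct points.

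**Corollary 7** *Suppose that $\|X-X\Phi\|_{\rm nuc}\le\beta$ for a known $\beta$ and an unknown $\Phi\in\operatorname{conv}\{\Phi_1,\dots,\Phi_m\}$. Then, with probability at least $1-\alpha$, Algorithm A gives*

$$|\widehat g-\operatorname{tr}(Q^TX)|\le C\big(\beta+\sigma\sqrt{d\ln(2m/\alpha)}\big).$$

*For all positive integers $m,d$, there is an instance with $\beta=0$ whose minimax risk is at least $\frac\sigma2\sqrt{d\ln(1+m)}$.*

The oracle's own guarantee is of order $\beta+\sigma\sqrt d$, so adaptation costs a factor $O(\sqrt{\ln 2m})$ for every dictionary. By comparison, the observed residual contains noise of nuclear norm at least of order $\sigma\sqrt N\|\Phi\|_F$.

### 4.2. Unknown filters on a group

Let $G$ be a countable group with identity $o$ and convolution $(x*\phi)(t)=\sum_sx(ts^{-1})\phi(s)$. We want to recover $x(o)$ from direct observations in white noise of level $\sigma$. Fix a finite symmetric set $S\ni o$ of size $m$, a finite nonempty window $W$, and $\rho\ge1$. Put

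$$r=\frac{\rho}{\sqrt m},\qquad \eta=\frac{|WS^2\setminus W|}{|W|}.$$

**Theorem 8** *Let $\vartheta,b\ge0$ be given. Suppose that some unknown filter $\phi$ supported on $S$ satisfies*

$$\|\phi\|_2\le r,\qquad|(x-x*\phi)(o)|\le\vartheta,\qquad\|x-x*\phi\|_{\ell_2(W^{-1}WS)}\le b.$$

*Then an instance of Algorithm A, using the observations on $W^{-1}WS^2$, satisfies with probability at least $1-\alpha$*

$$|\widehat g-x(o)|\le C\Big[\vartheta+(r+\sqrt\eta)\,b+\sigma\rho^2\sqrt{\frac{\ln(2m/\alpha)}m}+\sigma\sqrt{\eta\ln(2/\alpha)}\Big].$$

The third term is the oracle's noise level $\sigma r$ multiplied by $\rho\sqrt{\ln(2m/\alpha)}$. This multiplier has the order of the lower bound of Harchaoui et al. (2015) on $\mathbb Z$, and it depends neither on the group nor on the size of the window. That independence matters because $\eta$ is small only for Følner sets, which can be far larger than $S$.

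The third term is necessary already for $S=W=G=\mathbb Z_2^k$ and $\vartheta=b=0$. There, for integer $\rho^2\le m$, the minimax risk is at least

$$\frac{\sigma\rho^2}{2}\sqrt{\frac{\ln(1+m/\rho^4)}{m}}. \tag{6}$$

On $\mathbb Z$, with a window comparable to the filter, $\eta$ is of order 1, so Theorem 8 does not replace the bounds of Harchaoui et al. (2015). Without commutativity, however, the last term cannot be removed. For finite sets $S_0,D_0$, define the isoperimetric constant

$$h(S_0,D_0)=\min_{\emptyset\ne F\subset D_0}\frac{|FS_0\setminus F|}{|F|}.$$

**Theorem 9** *Let $G_0$ be a countable group, and let $S_0=S_0^{-1}$ and $D_0$ be finite subsets containing the identity. There are arbitrarily large finite groups $\Gamma$ with the following property. On $G_0\times\Gamma$ there are two filters supported on $S_0\times\Gamma$, with arbitrarily small $\ell_2$-norms, such that the minimax risk over the signals reproduced exactly on $D_0\times\Gamma$ by one of the two is at least*

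$$\frac\sigma2\sqrt{1\wedge h(S_0,D_0)}.$$

*This holds even if the whole group is observed.*

One may think of $\Gamma$ as indexing channels. Let $G_0$ be finitely generated, with balls $B_T$, and fix $\rho$ and integers $L\ge3T\ge3$. Consider the signals reproduced exactly on $B_L\times\Gamma$ by a filter on $S=B_T\times\Gamma$ of norm at most $\rho/\sqrt{|S|}$. Let $\mathcal R(T,L)$ be the upper limit of their minimax risk as $|\Gamma|\to\infty$.

Apply Theorem 8 with $W=F\times\Gamma$, using the raw observation when that is better. Together with Theorem 9, this gives

$$\frac\sigma2\sqrt{1\wedge h(B_T,B_L)}\ \le\ \mathcal R(T,L)\ \le\ C\sigma\sqrt{1\wedge h\big(B_{2T},B_{\lfloor(L-T)/2\rfloor}\big)}.$$

For $G_0=\mathbb Z$ we have $h(B_T,B_L)=2T/(2L+1)$, so $\mathcal R(T,L)\asymp\sigma\sqrt{T/L}$. Invariance over a few filter lengths, which suffices for scalar time series, can thus leave a risk of order $\sigma$ when there are many channels.

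## Appendix A. Proofs

### A.1. Proof of Theorem 2

**1°.** If $\|H(x-x')\|_2\le2\sigma$, the two error probabilities of any test between $x$ and $x'$ sum to at least $2P\{\mathcal N(0,1)>1\}>1/4$. An estimate with risk below $|g(z)-g(z')|/2$ would yield a test with both errors at most $1/8$. This proves (i).

**2°.** We recall a standard bound (Cai and Low, 2004; Collier et al., 2017). The minimax risk of estimating $\sum_jx_j$ over $s$-sparse vectors $x\in\mathbb R^m$, observed directly, is at least

$$\tfrac12\sigma s\sqrt{\ln(1+m/s^2)}. \tag{7}$$

Indeed, let $a^2=\ln(1+m/s^2)$. Compare $x=0$ with $x=a\sigma\mathbf 1_J$, where $J$ is a uniformly random $s$-subset. If $J'$ is an independent copy of $J$, Hoeffding's comparison of sampling without and with replacement gives

$$1+\chi^2=E\exp(a^2|J\cap J'|)\le\Big(1+\frac sm(e^{a^2}-1)\Big)^s\le e.$$

The total variation distance is then at most $\frac12\sqrt{e-1}<3/4$, and (7) follows as in 1°.

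**3°.** Take $H=B=I_m$, $A_j=s\,e_je_j^T$, the $\ell_1$-norm, $g=\sum_jx_j$ and $\beta=\sigma\sqrt s$, with no side information on $x$. Then $\ell=s$. Every $s$-sparse vector has an unbiased oracle, so (7) bounds the risk from below.

Conversely, let $\sum_j\lambda_jA_j$ be an oracle for $x$. At most $2s$ indices have $s\lambda_j>1/2$, and the $\ell_1$-norm of $x$ on the other indices is at most $2\beta$. Hence $2\omega(\sigma,\beta)\le\sqrt{4s}\cdot2\sigma+4\beta=8\sigma\sqrt s$. Together with (7), this proves (ii). ∎

### A.2. Proof of Proposition 3

Write $f=f(u)$ and $c=c(u)$, and let $\varpi$ be the length of the interval defining $c$ and $w$. Suppose first that $\varpi<\infty$. We claim that

$$|g(z)-c|\le\varpi\big(\tfrac12+F_u(z)-f\big),\qquad z\in\mathcal Z. \tag{8}$$

This is immediate if $F_u(z)\le f+1$. Otherwise, choose $z'\in\mathcal Z$ with $F_u(z')=f+\tau$ and $\tau<1$, and put

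$$s=\frac{1-\tau}{F_u(z)-f-\tau}\in(0,1).$$

By convexity, $F_u(sz+(1-s)z')\le f+1$. Therefore $s|g(z)-g(z')|\le\varpi$, and $|g(z)-c|\le\varpi(\frac12+1/s)$. Letting $\tau\to0$ along a minimizing sequence gives (8). Since $g$ is nonconstant, (8) also shows that $\varpi>0$.

Thus (5) holds with $F_u=\max_\pi F_u^\pi$ on the right-hand side. This is also true, trivially, when $\varpi=\infty$. The function $F_u^\pi(z)\mp w(u)[g(z)-c]$ is affine in each of $z$ and $\pi$, and $\Pi$ is convex and compact. Sion's minimax theorem therefore gives, for each sign, one $\pi^\pm$ that works for all $z$. ∎

### A.3. Proof of Proposition 4

We use two inequalities for symmetric matrices. First, for independent standard normal variables $\zeta_i$,

$$E\operatorname{tr}\exp\Big(Y+\sum_i\zeta_iX_i\Big)\le\operatorname{tr}\exp\Big(Y+\tfrac12\sum_iX_i^2\Big). \tag{9}$$

This follows by iterating Corollary 3.3 and Lemma 4.3 of Tropp (2012). Second, with $\Theta=e^Z/\operatorname{tr}e^Z$,

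$$\operatorname{tr}e^{Z+D}\le\operatorname{tr}(e^Z)\operatorname{tr}(\Theta e^D)\le\operatorname{tr}(e^Z)\exp\big(\operatorname{tr}(\Theta D)+\tfrac12\|D\|_{\rm op}^2\big). \tag{10}$$

The first step is the Golden–Thompson inequality. The second is Hoeffding's lemma for the distribution that $\Theta$ induces on the eigenvalues of $D$.

**1°.** Put $v=Hx$. A covariance computation shows that $y_0,\dots,y_K$ are independent, with $y_0\sim\mathcal N(v,\varsigma^2I)$ and $y_k\sim\mathcal N(v,K\varsigma^2I)$ for $k\ge1$. By (2), (3) and the choice of parameters,

$$\varsigma^2\sum_i(T_ue_i)^2\preceq V,\qquad\|T_uv'\|_{\rm op}\le\gamma\|v'\|_2,\qquad\operatorname{tr}e^{-V/2}=\alpha/3. \tag{11}$$

Gaussian concentration gives $\|y_0-v\|_2\le R_0$ with probability at least $1-\alpha/12$. We condition on such a $y_0$ and define

$$D_k=\frac{T_{u_k}(v-u_k)}K,\qquad N_k=\frac{T_{u_k}(y_k-v)}K.$$

The quantities $u_k$, $\Theta_k$ and $D_k$ are determined by $y_0,\dots,y_{k-1}$. Moreover, $\|D_k\|_{\rm op}\le2\gamma R_0/K\le2/\sqrt K$.

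**2°.** Let $a_k=T_{u_k}^*\Theta_k$ and $\tau=R_0/(\gamma\sqrt K)$. By (11), $\|a_k\|_2\le\gamma$. Since $v$ lies in the ball onto which we project,

$$\|u_{k+1}-v\|_2^2\le\|u_k-v\|_2^2-2\tau a_k^T(v-u_k)+\tau^2\gamma^2.$$

Summing over $k$ gives, for every realization,

$$\sum_k\operatorname{tr}(\Theta_kD_k)=\frac1K\sum_ka_k^T(v-u_k)\le\frac{\gamma R_0}{\sqrt K}\le1. \tag{12}$$

**3°.** We have $Z_k=Z_{k-1}+D_k+N_k-V/(2K)$. By (9)–(11) and the monotonicity of the trace exponential,

$$E[\operatorname{tr}e^{Z_k}\mid y_0,\dots,y_{k-1}]\le\operatorname{tr}e^{Z_{k-1}+D_k}\le e^{\operatorname{tr}(\Theta_kD_k)+2/K}\operatorname{tr}e^{Z_{k-1}}.$$

Hence

$$\operatorname{tr}(e^{Z_k})\exp\Big(-\sum_{j\le k}\operatorname{tr}(\Theta_jD_j)-\frac{2k}K\Big)$$

is a supermartingale starting at $\alpha/3$. By (12), $E\operatorname{tr}e^{Z_K}\le e^3\alpha/3$. Markov's inequality now shows that, with probability at least $1-\alpha/3$,

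$$Z_K=\sum_kD_k+\sum_kN_k-V\preceq3I.$$

**4°.** Applying (9) and (11) successively also gives

$$E\operatorname{tr}\exp\Big(-\sum_kN_k-V\Big)\le\operatorname{tr}e^{-V/2}=\alpha/3.$$

Thus $-\sum_kN_k\preceq V$ with probability at least $1-\alpha/3$. On the intersection of the three events, $\sum_kD_k\preceq2V+3I\preceq3V$, because $\kappa_0^2>3$. ∎

### A.4. Proof of Theorem 5

**1°.** We work on the event of Proposition 4. Let $(\psi_k^\pm,\xi_k^\pm,t_k^\pm)=\pi_k^\pm$ be the elements of $\Pi$ chosen at $u_k$. Reading the matrix inequality block by block gives

$$\frac1K\sum_k(\psi_k^\pm)^T(Hx-u_k)\le\delta,\qquad\frac1K\sum_kM(\xi_k^\pm,Hx-u_k)\preceq\epsilon I.$$

For the true $z=(x,\Lambda)\in\mathcal Z_\beta$ and any $(\psi,\xi,t)\in\Pi$, we have $\xi^T(Bx-A_\Lambda Hx)\le t\beta$. Consequently,

$$\xi^T(Bx-A_\Lambda u)-t\beta\le\operatorname{tr}\big(\Lambda M(\xi,Hx-u)\big).$$

Since $\Lambda\in\mathcal D_m$, it follows that $K^{-1}\sum_kF_{u_k}^{\pi_k^\pm}(z)\le2$ for both signs.

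Let $\bar f$ and $\bar w$ be the means of $f(u_k)$ and $w(u_k)$. Averaging (5) over $k$ yields

$$\bar f+\bar w\,|g(z)-\widehat g|\le5/2. \tag{13}$$

As $\bar f\ge0$, this proves $|\widehat g-g(z)|\le\widehat R$.

**2°.** By (13), $\bar f\le5/2$, so at least half of the indices have $f(u_k)\le5$. Fix one of them, and let $z'=(x',\Lambda')\in\mathcal Z$ satisfy $F_{u_k}(z')\le f(u_k)+1\le6$. Put $a=\|Hx'-u_k\|_2/\delta\le6$. By (3) and the inequality $\ell\delta\le\epsilon$,

$$\|Bx'-A_{\Lambda'}Hx'\|\le\beta+(6-a)\epsilon+\ell a\delta\le\beta+6\epsilon.$$

Any two such points therefore lie in $\mathcal Z_{\beta+6\epsilon}$, and their images under $H$ are within distance $12\delta$. Hence $1/w(u_k)\le2\omega(6\delta,\beta+6\epsilon)$ for at least half of the indices. We conclude that

$$\widehat R=\frac5{2\bar w}\le10\,\omega(6\delta,\beta+6\epsilon),$$

which is the stated bound. ∎

### A.5. Proof of Corollary 7

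Use the estimators $Y\mapsto Y\Phi_j$ and the nuclear norm. Since $\|Y\Phi_j\|_{\rm nuc}\le\sqrt d\,\|Y\|_F$, we may take $\ell=\sqrt d$.

Let $\Phi$ be an oracle for $X$. Splitting its singular values at $1/2$ gives $\Phi=\Phi'+\Phi''$ with $\operatorname{rank}\Phi'\le4d$ and $\|\Phi''\|_{\rm op}\le1/2$. Then

$$X=X\Phi'(I-\Phi'')^{-1}+(X-X\Phi)(I-\Phi'')^{-1}.$$

The first term has rank at most $4d$, and the second has nuclear norm at most $2\beta$.

For two such matrices $X,X'$, let $P$ be the orthogonal projector onto the sum of the column spaces of their first terms. Decomposing $X-X'$ with $P$ and $I-P$ gives

$$\|X-X'\|_{\rm nuc}\le\sqrt{8d}\,\|X-X'\|_F+4\beta.$$

Thus $\omega(\tau,\beta)\le\sqrt{8d}\,\tau+2\beta$ for all $\tau,\beta$, and Theorem 5 gives the upper bound.

For the lower bound, let $N=N'=md$ and $Q=I$. Let the $\Phi_j$ be mutually orthogonal coordinate projectors of rank $d$. Apply (7) with $s=1$ to the multiples of the orthonormal matrices $\Phi_j/\sqrt d$, each of which has trace $\sqrt d$. ∎

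### A.6. Proof of Theorem 8 and of (6)

Put $D=W^{-1}W$ and $\nu^2=8r^2+2\eta$. Signals are restricted to $DS^2$ and extended by zero. For a function $f$ on $G$, let $[f]_{U,U'}$ be the matrix $(f(t^{-1}t'))_{t\in U,\,t'\in U'}$, and abbreviate $[f]=[f]_{W,W}$. Then

$$[f*f']=[f]_{W,G}[f']_{G,W},\qquad \|[f]\|_F\le\sqrt{|W|}\,\|f\|_{\ell_2(D)}.$$

**1°. Filters acting on the left.** Let $\mathcal P$ be the set of symmetric $W\times W$ matrices with $0\preceq P\preceq I$ and $\operatorname{tr}P\le\nu^2|W|$. As Ostrovskii (2024) does on $\mathbb Z$, we average $P$ along its diagonals:

$$\mu_P(s)=\frac1{|W|}\sum_{t^{-1}t'=s}P_{tt'},\qquad L_Pf=f-\mu_P*f.$$

Then $(\mu_P*f)(o)=\operatorname{tr}(P[f])/|W|$. Since $\|P\|_F^2\le\operatorname{tr}P$, we get

$$(L_Pf)(o)=\frac{\operatorname{tr}((I-P)[f])}{|W|},\qquad|(\mu_P*f)(o)|\le\nu\|f\|_{\ell_2(D)}. \tag{14}$$

Left convolution with $\mu_P$ is self-adjoint, and

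$$\langle f,\mu_P*f\rangle=\frac{\operatorname{tr}(P[f]_{W,G}[f]_{W,G}^T)}{|W|}\in[0,\|f\|_2^2].$$

Thus $L_P$ is a contraction of $\ell_2(G)$. By associativity, it commutes with every right convolution.

**2°. The family of oracles.** Following Harchaoui et al. (2015), we use the autoconvolution of the filter. Index $\Lambda\in\mathcal D_{m+1}$ by $S$ and an extra symbol $0$, and let $\mathcal Z$ be defined by the single constraint $\Lambda_{00}=1/2$. Put

$$\phi_\Lambda=2r\sum_s\Lambda_{0,s}\mathbf 1_s,\qquad\chi_\Lambda=2r^2\sum_{s,s'}\Lambda_{s,s'}\mathbf 1_{ss'}.$$

The matrix $2\Lambda$ is the second moment matrix of $(1,\varphi/r)$ for some Gaussian random filter $\varphi$ on $S$ with $E\|\varphi\|_2^2\le r^2$. In these terms, $\phi_\Lambda=E\varphi$ and $\chi_\Lambda=E[\varphi*\varphi]$.

Take $H=I$, $g=x(o)$, and

$$Bx=(x,x)|_D,\qquad A_\Lambda x=(x*\phi_\Lambda,\ x*\chi_\Lambda)|_D,$$

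$$\|(f_1,f_2)\|=r\|f_1\|_2+\max_{P\in\mathcal P}|(L_Pf_2)(o)|.$$

Let $x$ and $\phi$ be as in the theorem, and let $q$ be $x-x*\phi$ restricted to $DS$. For the $\Lambda$ corresponding to $\varphi\equiv\phi$, the bias is $(q,\ q+q*\phi)|_D$. By 1°,

$$|(L_Pq)(o)|\le\vartheta+\nu b,\qquad|((L_Pq)*\phi)(o)|\le rb.$$

Hence $(x,\Lambda)\in\mathcal Z_{\beta_0}$ with $\beta_0=\vartheta+(2r+\nu)b$.

**3°. The constant $\ell$.** An element $\xi\in\Xi$ acts as $r\langle\xi_1,f_1\rangle+(Lf_2)(o)$, where $\|\xi_1\|_2\le1$ and $L\in\operatorname{conv}\{\pm L_P\}$. Therefore

$$M(\xi,v)=r^2\begin{pmatrix}0&a(v)^T\\a(v)&J(Lv)+J(Lv)^T\end{pmatrix},$$

where $a(v)_s=\langle\xi_1,v*\mathbf 1_s\rangle$ and $J(f)_{s,s'}=f((ss')^{-1})$.

We have $\sum_i\|a(e_i)\|_2^2\le m$. Cancellation in $G$ gives

$$\sum_tJ(\mathbf 1_t)^TJ(\mathbf 1_t)=\sum_tJ(\mathbf 1_t)J(\mathbf 1_t)^T=mI.$$

So for a unit vector $\theta$, the maps $f\mapsto J(f)\theta$ and $f\mapsto J(f)^T\theta$ have Hilbert–Schmidt norm $\sqrt m$. Composition with the contraction $L$ does not increase this norm. By the triangle inequality, (2) holds with $\ell=3r^2\sqrt m=3\rho^2/\sqrt m$.

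**4°. The modulus.** Let $\beta\ge0$ and $(x,\Lambda)\in\mathcal Z_\beta$, and let $\varphi$ be a random filter representing $\Lambda$. The matrix $\Sigma=E\,[\varphi]_{W,G}[\varphi]_{W,G}^T$ has trace at most $r^2|W|$. Its spectral projector $Q$ for the eigenvalues above $1/4$ therefore has rank at most $4r^2|W|$.

Let $\mathcal E\subset\mathbb R^W$ be spanned by the columns of $[x]Q$ and of $[x]_{W,\,WS^2\setminus W}$. Its dimension is at most $(4r^2+\eta)|W|$. Define $\mathcal E'$ in the same way for a second pair $(x',\Lambda')\in\mathcal Z_\beta$. The orthogonal projector $P$ onto $\mathcal E+\mathcal E'$ belongs to $\mathcal P$.

Put $U=(I-P)[x]$. Since $UQ=0$,

$$E\|U[\varphi]_{W,G}\|_F^2=\operatorname{tr}(U\Sigma U^T)\le\tfrac14\|U\|_F^2. \tag{15}$$

Since $I-P$ annihilates the boundary columns,

$$(I-P)[x*f]=U[f]\qquad\text{for every }f\text{ supported on }S^2. \tag{16}$$

Write $(f_1,f_2)=Bx-A_\Lambda x$. By (16), $U=(I-P)[f_1]+U[\phi_\Lambda]$. By (15) and Jensen's inequality, $\|U[\phi_\Lambda]\|_F\le\frac12\|U\|_F$. Hence $\|U\|_F\le2\sqrt{|W|}\,\|f_1\|_2$. Using (15) again, with the Cauchy–Schwarz inequality,

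$$|\operatorname{tr}(U[\chi_\Lambda])|\le E\big(\|U[\varphi]_{W,G}\|_F\,\|[\varphi]_{G,W}\|_F\big)\le\tfrac12\|U\|_F\,r\sqrt{|W|}\le r|W|\,\|f_1\|_2.$$

On $D$ we have $x=f_2+x*\chi_\Lambda$. So (14) and (16) give

$$|(L_Px)(o)|\le|(L_Pf_2)(o)|+r\|f_1\|_2\le\beta.$$

The same holds for $x'$, with the same $P$. By (14), $|x(o)-x'(o)|\le2\beta+\nu\|x-x'\|_2$. Thus

$$\omega(\tau,\beta)\le\beta+\nu\tau.$$

Theorem 8 now follows from Theorem 5, applied with $\beta_0$ and the constant $\ell$ of 3°.

**5°. Proof of (6).** On $\mathbb Z_2^k$, the characters divided by $\sqrt m$ form a real orthonormal basis, and each basis vector equals $m^{-1/2}$ at $o$. A combination of $\rho^2$ characters is reproduced by $m^{-1}$ times their sum, which is a filter of norm $\rho/\sqrt m$. Apply (7) with $s=\rho^2$. ∎

### A.7. Proof of Theorem 9

The construction is a quantitative, finite-window relative of the injective matrices over group rings of Bartholdi (2019). Step 1° follows an idea of Bartholdi (2008).

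We use the following fact (Garg et al., 2020, Theorem 1.4, items 3 and 5). *Let $\mathcal A$ be a linear space of maps $E\to E'$ between finite-dimensional complex spaces, such that $\dim\operatorname{span}(\mathcal AU)\ge\dim U$ for every subspace $U\subset E$. Then, for some $k$, the space $\mathcal A\otimes\mathbb C^{k\times k}$ contains an injective map.* The cited statement has $\dim E=\dim E'$. The general case follows by adding to $E$ a summand of dimension $\dim E'-\dim E$, on which all maps are allowed.

Write $h=h(S_0,D_0)$. We may assume $h>0$, and we put $q=\lceil1/h\rceil$.

**1°. Subspaces expand.** Let $U\subset\mathbb C^{D_0}$ be a subspace, and let $U'=\sum_{s\in S_0}U*\mathbf 1_s$. Denote by $p_U$ the diagonal of the orthogonal projector onto $U$. It sums to $\dim U$ and is monotone in $U$, so $p_{U'}(ts)\ge p_U(t)$ for $s\in S_0$. Hence

$$\{p_{U'}>\lambda\}\supset\{p_U>\lambda\}S_0\qquad\text{for all }\lambda>0.$$

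Integrating the cardinalities over $\lambda$ gives $\dim U'\ge(1+h)\dim U$.

**2°. A surjective convolution.** Let $\mathcal A$ consist of the maps $v\mapsto v*\Upsilon$, where $v:D_0\to\mathbb C^{q+1}$ is row-valued and $\Upsilon:S_0\to\mathbb C^{(q+1)\times q}$. Take a subspace $\mathcal U$ of such $v$, and let $U$ be the span of their coordinate functions. The span of $\mathcal A\,\mathcal U$ is $(U')^q$, whose dimension is at least

$$q(1+h)\dim U\ge(q+1)\dim U\ge\dim\mathcal U.$$

The quoted fact gives $k$ and $\Upsilon:S_0\to\mathbb C^{(d+k)\times d}$, with $d=qk$, such that $v\mapsto v*\Upsilon$ is injective on functions supported on $D_0$.

Taking direct sums, we may replace $k$ by any multiple. By Dirichlet's theorem, we may then assume that $p=d+1$ is an arbitrarily large prime. Injectivity follows from the nonvanishing of a polynomial in the entries of $\Upsilon$, so it holds for a dense set of real $\Upsilon$. Transposing, and using $S_0=S_0^{-1}$, we obtain arbitrarily small $\Phi:S_0\to\mathbb R^{d\times d}$ and $\Psi:S_0\to\mathbb R^{d\times k}$ for which the map

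$$v\mapsto(v-v*\Phi,\ v*\Psi)|_{D_0},\qquad v:G_0\to\mathbb R^d, \tag{17}$$

is onto.

**3°. Two close signals.** Let $\Phi'=\Phi+[\Psi,0]$. Let $Y_0$ equal $\operatorname{diag}(I_k,0)\in\mathbb R^{d\times d}$ at the identity and vanish elsewhere. For small $\Phi$ and $\Psi$, the series

$$Y=Y_0*\sum_{j\ge0}(\Phi')^{*j}$$

converges in $\ell_1$ and satisfies $Y-Y*\Phi'=Y_0$. Moreover, $Y\to Y_0$ in $\ell_1$ as $\Phi,\Psi\to0$.

Applying (17) row by row, we find $X:G_0\to\mathbb R^{d\times d}$ such that $X=X*\Phi$ and $[X*\Psi,0]=Y_0$ on $D_0$. Then $X'=X+Y$ satisfies $X'=X'*\Phi'$ on $D_0$.

**4°. Passing to scalar signals.** Let $\Gamma$ be the affine group of $\mathbb F_p$, which has order $pd$. Its action on $\mathbb F_p$ is doubly transitive, so its real orthogonal representation $\varrho$ on the zero-sum vectors is absolutely irreducible of dimension $d$. For a matrix-valued function $X$, set

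$$X^\flat(t,a)=p^{-1}\operatorname{tr}\big(X(t)\varrho(a)^{-1}\big),\qquad(t,a)\in G_0\times\Gamma.$$

By Schur orthogonality, $\flat$ preserves convolution, and $\|X^\flat\|_2^2=p^{-1}\sum_t\|X(t)\|_F^2$. Thus $X^\flat$ and $(X')^\flat$ are reproduced on $D_0\times\Gamma$ by the arbitrarily small filters $\Phi^\flat$ and $(\Phi')^\flat$. Their difference $Y^\flat$ satisfies, as $\Phi,\Psi\to0$,

$$\frac{Y^\flat(o)}{\|Y^\flat\|_2}\longrightarrow\sqrt{\frac kp}\ \ge\ \frac1{\sqrt{q+1}}\ \ge\ \sqrt{\frac{1\wedge h}3}\ >\ \frac12\sqrt{1\wedge h}.$$

Rescale both signals so that their distance is $2\sigma$. The two-point argument of Section A.1, step 1°, completes the proof. ∎
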